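\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\vX}{\bs{\mathcal{X}}}
\newcommand{\avX}{\overline{\bs{\mathcal{X}}}_n}

\begin{document}

\title{\bf A Short Proof of Chen's Concentration Inequalities for Bounded Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen extended Hoeffding's inequality to independent random vectors in a simplex. We prove his theorem in full by applying $\ln u\le u-1$ once and taking an expectation. The argument treats both tails together, allows unequal means, and needs no moment generating function, optimization or auxiliary lemma.
\end{abstract}

\section{Introduction}

An average of independent bounded observations is unlikely to lie far from its mean. For independent random vectors $\vX_1,\dots,\vX_n$ in $\mathbb{R}^k$, write
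\[
\avX=\frac1n\sum_{i=1}^n\vX_i,\qquad \bs\mu=\E[\avX].
\]
One way to quantify this concentration is to bound
\[
\Pr\{\avX\le\bs z\}\qquad\text{and}\qquad\Pr\{\avX\ge\bs z\}
\]
for a fixed vector $\bs z$, where vectors are compared coordinate by coordinate. Chen \cite{Chen} obtained such bounds for vectors in a simplex, into which any bounded vectors can be moved by a common shift and rescaling.

His proof follows Hoeffding's scalar argument \cite{Hoeffding}. It applies Markov's inequality to an exponential with $k$ free parameters and then uses three lemmas. The first bounds the exponential by Jensen's inequality across the coordinates. The second handles unequal means by the arithmetic--geometric mean inequality across the observations. The third finds the parameters by solving $k$ equations.

We use instead a product of linear functions of the observations, each divided by its own mean. Its expectation is exactly $1$, so no expectation has to be estimated. One elementary inequality, summed over coordinates and observations at once, shows that the product is large on the tail event.

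Section 2 states the theorem and discusses earlier arguments. Section 3 recovers Chen's two applications. Section 4 contains the whole proof.

\section{Main Results}

Let $\vX_i=[X_{1,i},\dots,X_{k,i}]^\top$, $i=1,\dots,n$, be independent random vectors, each with nonnegative coordinates whose sum is at most $1$. Their distributions may differ, and the coordinates of one vector may be dependent. Put
\[
X_{0,i}=1-\sum_{\ell=1}^kX_{\ell,i},
\]
and for $\ell=0,1,\dots,k$ put
\[
\overline X_\ell=\frac1n\sum_{i=1}^nX_{\ell,i},\qquad \mu_\ell=\E[\overline X_\ell].
\]
Boldface vectors contain only the coordinates $1,\dots,k$.

\begin{theorem}[Chen \cite{Chen}]\label{main}
Let $z_0,\dots,z_k>0$ have sum $1$, and write $\bs z=[z_1,\dots,z_k]^\top$. Then
\begin{align}
\Pr\{\avX\le\bs z\}&\le\prod_{\ell=0}^k\Big(\frac{\mu_\ell}{z_\ell}\Big)^{nz_\ell}\qquad\text{if }\bs z\le\bs\mu,\label{lower}\\
\Pr\{\avX\ge\bs z\}&\le\prod_{\ell=0}^k\Big(\frac{\mu_\ell}{z_\ell}\Big)^{nz_\ell}\qquad\text{if }\bs z\ge\bs\mu.\label{upper}
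\end{align}
\end{theorem}

The case $k=1$ is Hoeffding's \cite[Theorem 1]{Hoeffding}. Several ingredients of our proof also come from earlier work. The weights $z_\ell/\mu_\ell$ are those of the likelihood ratio proofs for identically distributed Bernoulli or categorical observations; see Chen \cite{ChenLR} and Mulzer \cite[Section 3.4]{Mulzer}. Products of linear factors are standard in betting arguments \cite{WR}. In particular, products of the factors $\sum_\ell z_\ell X_{\ell,i}/\mu_\ell$ are used by Ryu and Wornell \cite[Section 2.3]{RW}, and for $k=1$ Orabona and Jun \cite[Proposition 1]{OJ} compare them with relative entropy. These two papers, which are the closest to ours in method, assume a common conditional mean. Summing $\ln u\le u-1$ against nonnegative weights is the textbook proof of Gibbs' inequality.

Our contribution is the observation that, once each linear factor is divided by its own mean, one such sum proves the theorem for unequal means too. This saves more than the optimization. Even with the best parameters supplied in advance, the Hoeffding--Chen argument needs its two separate convexity estimates (see also \cite[Theorem 5.1]{Mulzer}), and so does the direct adaptation of the betting argument. Csisz\'ar's method of conditioning on the event \cite{Csiszar} can also be adapted, but that route uses superadditivity, data processing and joint convexity for relative entropy, followed by a minimization.

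\section{Applications}

Both consequences below are due to Chen \cite{Chen,ChenLR}. Neither is used in Section 4.

\subsection{Multinomial Distribution}

Let $N_\ell$ count the occurrences of outcome $\ell$ in $n$ independent trials with outcome probabilities $p_0,\dots,p_k>0$.

\begin{theorem}
Let $m_0,\dots,m_k$ be nonnegative integers with sum $n$. Then $\prod_{\ell:\,m_\ell>0}(np_\ell/m_\ell)^{m_\ell}$ is an upper bound for $\Pr\{\bs N\le\bs m\}$ if $\bs m\le n\bs p$, and for $\Pr\{\bs N\ge\bs m\}$ if $\bs m\ge n\bs p$.
\end{theorem}

To see this, apply Theorem \ref{main} to the indicator vectors of the trials, with $z_\ell=(1-\varepsilon)m_\ell/n+\varepsilon p_\ell$ and $0<\varepsilon<1$. The event in Theorem \ref{main} contains the event above, and letting $\varepsilon\to0$ gives the bound.

\subsection{Dirichlet Distribution}

A Dirichlet vector with parameters $\alpha_0,\dots,\alpha_k>0$ has nonnegative coordinates with sum $1$. Their means are $\alpha_\ell/\alpha$, where $\alpha=\alpha_0+\dots+\alpha_k$. Theorem \ref{main} therefore specializes as follows.

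\begin{theorem}
Let $(X_{0,i},\dots,X_{k,i})$, $i=1,\dots,n$, be independent with this distribution, and let $z_0,\dots,z_k>0$ have sum $1$. Then $\prod_{\ell=0}^k\big(\alpha_\ell/(\alpha z_\ell)\big)^{nz_\ell}$ is an upper bound for $\Pr\{\avX\le\bs z\}$ if $\bs z\le\bs\mu$, and for $\Pr\{\avX\ge\bs z\}$ if $\bs z\ge\bs\mu$.
\end{theorem}

\section{Proof of Theorem \ref{main}}

Let $A$ be the event in (\ref{lower}) or (\ref{upper}), under the corresponding hypothesis on $\bs z$. On $A$,
\begin{equation}\label{between}
z_\ell\ \text{ lies between }\ \mu_\ell\ \text{ and }\ \overline X_\ell\qquad(\ell=0,1,\dots,k),
\end{equation}
endpoints included. For $\ell\ge1$ this is given, and for $\ell=0$ it follows by adding those inequalities and subtracting from $1$. If some $\mu_\ell=0$, then $\overline X_\ell=0$ almost surely, so (\ref{between}) and $z_\ell>0$ give $\Pr(A)=0$. Otherwise define the positive, bounded quantities
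\[
r_\ell=\frac{z_\ell}{\mu_\ell},\qquad L_i=\sum_{\ell=0}^kr_\ell X_{\ell,i},\qquad W_i=\frac{L_i}{\E[L_i]}.
\]
By (\ref{between}), $z_\ell\ln r_\ell\le\overline X_\ell\ln r_\ell$ on $A$ for every $\ell$. Using this with $\sum_\ell X_{\ell,i}=1$, and then $\ln u\le u-1$, we get on $A$
\begin{align*}
n\sum_{\ell=0}^kz_\ell\ln r_\ell-\sum_{i=1}^n\ln W_i
&\le\sum_{i=1}^n\sum_{\ell=0}^kX_{\ell,i}\ln\frac{r_\ell}{W_i}
\le\sum_{i=1}^n\sum_{\ell=0}^kX_{\ell,i}\Big(\frac{r_\ell}{W_i}-1\Big)\\
&=\sum_{i=1}^n\E[L_i]-n=n\sum_{\ell=0}^kr_\ell\mu_\ell-n=0.
\end{align*}
Thus $W_1\cdots W_n\ge\prod_\ell r_\ell^{nz_\ell}$ on $A$. The $W_i$ are positive and independent with mean $1$, so
\[
1=\E[W_1\cdots W_n]\ge\Pr(A)\prod_{\ell=0}^k\Big(\frac{z_\ell}{\mu_\ell}\Big)^{nz_\ell}.
\]
This proves both (\ref{lower}) and (\ref{upper}).\hfill$\Box$

\end{document}
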